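\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Asvar}{\mathrm{Asvar}}

\begin{document}

\begin{center}
{\large\bf How Far Estimating the Auxiliary Distribution\\ Can Improve Noise Contrastive Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
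Unnormalized models are statistical models with an intractable normalizing constant. Noise contrastive estimation (NCE) fits them by comparing the data with a sample from an auxiliary distribution. Its asymptotic variance is exponentially large when the two distributions are far apart. Uehara, Matsuda and Komaki showed that the variance decreases if the known parameters of the auxiliary distribution are replaced by estimates. We study how far this plug-in method can go.

First, we consider an arbitrary unnormalized model whose overlap with a Gaussian auxiliary distribution is $e^{-L}$. Auxiliary parameters with polynomial scores of degree at most $(1/2-\epsilon)L$ remove a vanishing fraction of the optimal variance, and the constant $1/2$ is sharp. Then, for $\mathrm N(\theta,I_d)$ against $\mathrm N(0,I_d)$, we minimize over all estimating functions and all auxiliary models of a given size. If $\mu=|\theta|$ satisfies $1\ll\mu^2\ll d$ and $(d/\mu^2)^{\tau\mu^2}$ parameters are allowed, the smallest worst-case variance is $\exp\{(\cE(\tau)+o(1))\mu^2\}$ for an explicit function $\cE$. Nothing is gained for $\tau<1/16$, and the variance of maximum likelihood is reached for $\tau>0.578\ldots$. A polynomial auxiliary model with a new objective function attains these bounds. With the same model, the Kullback--Leibler objective has threshold $\tau=e$. The previously recommended Jensen--Shannon objective gains asymptotically at most a factor of two, whatever the auxiliary model.
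\end{quotation}

\section{Introduction}

We consider the estimation of $\theta$ from a sample whose density is
\[
\frac{\exp(-h(x;\theta))}{Z(\theta)},\qquad Z(\theta)=\int\exp(-h(x;\theta))\dd x,
\]
when $Z(\theta)$ cannot be used. Maximum likelihood estimation (MLE) is then unavailable. Noise contrastive estimation (NCE) treats the normalizing constant as a further parameter and compares the data with a sample from an auxiliary distribution \citep{GH,PGH}. The user chooses this distribution and an objective function.

NCE is inaccurate when the two distributions overlap little. For two normal distributions with unit variance at distance $\mu$, \citet{Liu} showed that the curvature of the objective function decays like $e^{-\mu^2/8}$. \citet{Lee} and \citet{CHR} proved exponential lower bounds on the asymptotic error. These bounds concern estimators that use the true auxiliary density.

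\citet{UMK} embedded the auxiliary density in a parametric model and replaced its known parameter by the MLE, as \citet{HYE} had done for importance sampling. This plug-in method never increases the asymptotic variance, so it is not covered by the bounds above. \citet{UMK} showed that a Jensen--Shannon objective is optimal without the plug-in. With the plug-in, their lower bound for $\theta$ is the variance of MLE. The Kullback--Leibler objective attains it if the auxiliary model is the normalized target model itself. For other auxiliary models they recommended keeping the Jensen--Shannon objective, while noting that it need not be optimal. This leaves open whether the plug-in method can remove an exponentially large variance, and how many parameters that would take.

In this paper, we answer these questions in three steps. First, we bound the gain from polynomial auxiliary models for an arbitrary unnormalized model. Second, for the Gaussian location model, we find the exact exponent of the optimal variance as a function of the degree. There are two thresholds, and we also find the limiting variance in the critical window around the second. In one dimension, $0.58\mu^2$ parameters and a suitable objective function reduce the variance from order $\mu^3e^{\mu^2/8}$ to $1+o(1)$, whereas the recommended estimator stays at order $\mu^3e^{\mu^2/8}$. Finally, we show that in high dimension no auxiliary model of comparable size does better than the polynomial one.

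There are other ways to improve NCE. One can optimize the auxiliary distribution \citep{CGH}, sample from intermediate distributions \citep{Rhodes,CHR}, or use a nonparametric estimate of the data density \citep{UKTM}. Here the distribution that is sampled stays fixed. The plug-in then acts as a regression on control variates. The optimal use of a given set of control variates or moment constraints is well understood \citep{Kong,Tan,YLW}, and our starting point, Theorem~\ref{thm:opt}, is a version of that theory. \citet{PS} let the number of control variates grow for a fixed integrand. Our contribution is Theorems~\ref{thm:general}--\ref{thm:all}, in which the overlap tends to zero. The proofs use methods from the theory of weighted polynomials \citep{MS,Totik,ST}. They also use a dimension count with spherical harmonics, similar to the one that \citet{GMMM} applied to random feature regression.

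Section 2 reviews plug-in NCE. Section 3 gives bounds for general models. Section 4 solves the Gaussian location problem. Section 5 describes the scope of the results. The proofs are in the appendix.

\section{Preliminary: Plug-in noise contrastive estimation}

\subsection{Estimators}

Let $p(x;\alpha)=\exp(\alpha_0-h(x;\theta))$ with $\alpha=(\alpha_0,\theta^\top)^\top$, and let $n(x;\beta)$ be a normalized auxiliary model with $d_\beta$ parameters. We observe independent samples $x_1,\dots,x_{m_1}$ from the density $p=p(\cdot;\alpha^*)$ and $y_1,\dots,y_{m_2}$ from $n=n(\cdot;\beta^*)>0$. The ratio $\nu=m_2/m_1$ is fixed throughout. As in \citet{UMK}, the auxiliary model is chosen before the data are seen.

Let $\hat\beta$ be the MLE from the second sample. Given an estimating function $\phi$, the plug-in estimator is a consistent root of
\begin{equation}\label{eq:ee}
\frac1{m_1}\sum_{i=1}^{m_1}\phi(x_i;\alpha,\hat\beta)
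=\frac1{m_2}\sum_{j=1}^{m_2}\phi(y_j;\alpha,\hat\beta)\,\hat r(y_j),
\qquad \hat r(x)=\frac{p(x;\alpha)}{n(x;\hat\beta)} .
\end{equation}
A strictly convex function $f$ defines the objective function
\[
-\frac1{m_1}\sum_i f'(\hat r(x_i))+\frac1{m_2}\sum_j\bigl\{\hat r(y_j)f'(\hat r(y_j))-f(\hat r(y_j))\bigr\}.
\]
Its stationary points solve \eqref{eq:ee} with $\phi=\psi(\hat r)\nabla_\alpha\log p(x;\alpha)$, where $\psi(r)=rf''(r)$. The Kullback--Leibler (KL) objective has $\psi=1$. The optimal Jensen--Shannon (OJS) objective has $\psi(r)=\nu/(\nu+r)$.

\subsection{Asymptotic variance}

From now on, functions are evaluated at the true parameters. We write
\[
r=\frac pn,\qquad w=\frac{r}{\nu+r},\qquad T=\nabla_\alpha\log p,\qquad S=\nabla_\beta\log n ,
\]
and let $\cG\subset L^2(n)$ be the span of $1$ and the components of $S$. We assume that $\E_p[TT^\top]$, $\E_n[SS^\top]$ and $\E_p[\phi T^\top]$ are finite and nonsingular, and that the usual conditions for the expansion of a Z-estimator hold \citep[Theorem 2]{UMK}. Asymptotic variances are scaled by $m_1$.

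For a vector $a\ne0$, put $u=(0,a^\top)\E_p[\phi T^\top]^{-1}\phi$, so that
\begin{equation}\label{eq:constraint}
\E_p[uT^\top]=(0,a^\top).
\end{equation}
Expanding \eqref{eq:ee} shows that $a^\top(\hat\theta-\theta^*)$ equals
\[
\frac1{m_1}\sum_iu(x_i)-\frac1{m_2}\sum_j\bigl(ru-\E_n[ruS^\top]\E_n[SS^\top]^{-1}S\bigr)(y_j)+o_p(m_1^{-1/2}).
\]
Since $\E_n[ru]=0$, the variance formula of \citet{UMK} takes the form
\begin{equation}\label{eq:var}
\Asvar[a^\top\hat\theta]=\min_{g\in\cG}K(u,g),\qquad K(u,g)=\E_p[u^2]+\frac1\nu\E_n[(ru-g)^2].
\end{equation}
Let $V(\cG)$ be the infimum of \eqref{eq:var} over all $\phi$. Let $V_0$ be its value without the plug-in, which is obtained from either $\cG=\mathrm{span}\{1\}$ or $\cG=\{0\}$.

\section{Lower bounds for general unnormalized models}

\subsection{Optimal $\phi$ for a given auxiliary model}

Define
\[
\langle g_1,g_2\rangle=\E_n\Bigl[\frac{g_1g_2}{\nu+r}\Bigr],\qquad \|g\|^2=\langle g,g\rangle ,
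\]
and let $\Pi_\cG$ be the orthogonal projection onto $\cG$ for this inner product. For $\ell=b^\top T$, put
\[
J_0(\ell)=\nu\E_n[w\ell^2],\qquad J_\cG(\ell)=J_0(\ell)+\|\Pi_\cG(r\ell)\|^2 .
\]

\begin{theorem}[Optimal $\phi$ for a given auxiliary model]\label{thm:opt}
We have
\[
V(\cG)^{-1}=\min\{J_\cG(b^\top T):(0,a^\top)b=1\}.
\]
The function $\phi=\{\nu T+\Pi_\cG(rT)\}/(\nu+r)$ attains $V(\cG)$ for every $a$.
\end{theorem}

The case $\cG=\{0\}$ is the optimality of OJS without the plug-in. Since $J_0(\ell)+\|r\ell\|^2=\E_p[\ell^2]$, the information lost relative to MLE is the squared error in approximating $r\ell$ from $\cG$.

The bound is not special to \eqref{eq:ee}. It holds for every regular estimator that uses, about the base measure, only the integrals of the functions in $\cG$. Remark~\ref{rem:semi} in the appendix makes this precise.

\subsection{Auxiliary models of low degree}

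We measure the overlap of the two distributions by
\[
e^{-L}=\E_n[w]=\int\frac{pn}{p+\nu n}\dd x .
\]
The Cauchy--Schwarz inequality gives $J_0(\ell)\le(\nu e^{-L}\E_p[\ell^4])^{1/2}$. Thus $V_0$ is exponentially large in $L$ when an admissible $\ell$ has bounded fourth moment. Let $\cP_D$ be the space of polynomials of total degree at most $D$.

\begin{theorem}[Low degrees give no gain]\label{thm:general}
Let $n$ be $\mathrm N(0,I_d)$ or the uniform distribution on $\{-1,1\}^d$. Suppose that $\cG\subset\cP_D$ with $1\le D<L/2$. Then, for every unnormalized model and every $a$,
\[
V(\cG)\ge\Bigl[1-\exp\bigl\{-(\sqrt L-\sqrt{2D})^2\bigr\}\Bigr]V_0 .
\]
\end{theorem}

For example, the product distribution of \citet{Lee} satisfies $\int\sqrt{pn}\le0.991^d$, so $L\ge0.009d+\log(2\sqrt\nu)$. Its variance therefore remains exponentially large for every $\phi$ and every $\cG\subset\cP_D$ with $D\le0.004d$. Such auxiliary models can have exponentially many parameters.

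The constant $1/2$ is sharp. In the next section $L\sim\mu^2/8$, and $V(\cP_D)/V_0$ is exponentially small when $D\ge(1/2+\epsilon)L$.

\section{Objective functions and auxiliary models minimizing the asymptotic variance}

\subsection{Setting}

Let $p(x;\alpha)=\exp(\alpha_0+\theta^\top x-|x|^2/2)$ on $\R^d$, and let $n$ be $\mathrm N(0,I_d)$. Write $\theta^*=\mu v$ with $|v|=1$, and take $a=v$. The variance of MLE is $1$, whereas
\begin{equation}\label{eq:V0}
V_0\sim\pi^{-3}\sqrt{2\pi/\nu}\;\mu^3e^{\mu^2/8}\qquad(\mu\to\infty).
\end{equation}

Let $H(x)$ be the vector of orthonormal Hermite polynomials of degrees $1,\dots,D$. The \emph{polynomial model of degree $D$} is
\begin{equation}\label{eq:poly}
n(x;\beta)=n(x)\,\frac{1+(1+\beta^\top H(x))^2}{2+|\beta|^2},\qquad\beta^*=0,
\end{equation}
a positive variant of the densities of \citet{GN}. It is normalized, has $\binom{d+D}D-1$ parameters, and has $\cG=\cP_D$. We write $V_D=V(\cP_D)$. This number depends on $\mu$ but, as shown in the appendix, not on $d$ or $v$.

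To compare general estimating functions with objective functions, we also define
\[
\overline V_D=\inf_f\ \sup_{d,v}\ \lambda_{\max}\bigl(\Asvar[\hat\theta]\bigr),
\]
where $\hat\theta$ uses the model \eqref{eq:poly} and the strictly convex function $f$. Then $1\le V_D\le\overline V_D$, and both quantities are nonincreasing in $D$.

\begin{definition}[Variance exponent]\label{def:E}
For $0<\tau\le1/16$, put $\vartheta=0$ and $\rho=2\sqrt\tau$. For $\tau>1/16$, define $\vartheta\in(0,\pi/2)$ and $\rho$ by
\begin{equation}\label{eq:param}
\rho=\frac{\pi/2+\vartheta}{\pi\cos\vartheta},\qquad \tau=\frac{\rho^2}4+\frac{\rho\sin\vartheta}{2\pi}.
\end{equation}
Put $t_\pm=-\vartheta/\pi\pm\rho$. Let $\sigma$ be the measure on $[t_-,t_+]$ whose density with respect to $t$, at $t=-\vartheta/\pi+\rho\cos\eta$ with $0<\eta<\pi$, is
\begin{equation}\label{eq:sigma}
\frac{\rho\sin\eta}{2\pi}+\frac1{2\pi^2}\log\left|\frac{\sin\{(\eta+\vartheta)/2\}}{\sin\{(\eta-\vartheta)/2\}}\right| .
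\end{equation}
Define $U(\zeta)=\int\log|1-\zeta/t|\dd\sigma(t)$ and
\[
\Psi(t)=\max\{t^2,(t-1)^2\}-2U(t),\qquad F(\tau)=\min_{t\in\R}\Psi(t).
\]
The variance exponent is $\cE(\tau)=\min\{1/8,F(\tau)\}$, with $\cE(0)=1/8$.
\end{definition}

The endpoint $t_+$ increases with $\tau$ and equals $1/2$ at $\tau=1/16$. Let $\tau_*$ be the value at which $t_+=1$, and let $\tau_1$ be the derivative $\mathrm d\tau/\mathrm dt_+$ there. Both are obtained from \eqref{eq:param} at the root of $(\pi+\vartheta)\cos\vartheta=\pi/2+\vartheta$. Numerically,
\[
\vartheta\approx0.9116,\qquad\tau_*\approx0.5785,\qquad\tau_1\approx0.970 .
\]
The function $\cE$ is continuous. It equals $1/8$ on $[0,1/16]$, lies strictly between $0$ and $1/8$ on $(1/16,\tau_*)$, and vanishes on $[\tau_*,\infty)$; see Lemma~\ref{lem:pot}.

\subsection{Optimal $\phi$ for the polynomial model}

\begin{theorem}[Two thresholds for the degree]\label{thm:poly}
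Let $\mu\to\infty$ and $D/\mu^2\to\tau\in[0,\infty)$.
\begin{enumerate}
\item[(a)] We have $\mu^{-2}\log V_D\to\cE(\tau)$.
\item[(b)] If $\tau<1/16$, then $V_D/V_0\to1$. If $\tau>\tau_*$, then $V_D\to1$.
\item[(c)] If $D=\tau_*\mu^2+\tau_1z\mu+o(\mu)$ with $z\in\R$, then
\[
V_D^{-1}\to I(z)=\Phi(z)-z\Phi'(z)-\Phi'(z)^2/\Phi(z),
\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
All three statements also hold with $\overline V_D$ in place of $V_D$.
\end{theorem}

The thresholds have a simple meaning. With the weight $n/(\nu+r)$, polynomials of degree $\tau\mu^2$ are concentrated on $[\mu t_-,\mu t_+]$. The plug-in starts to help when this interval passes the midpoint $\mu/2$ of the two distributions. It becomes efficient when the interval covers the data. In the critical window, $I(z)$ is the Fisher information of the truncated sample obtained by discarding all observations with $v^\top x>\mu+z$. Neither threshold depends on $\nu$.

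The upper bounds are attained by objective functions with
\begin{equation}\label{eq:newf}
rf''(r)=\frac{\nu+q(\mu/2+\mu^{-1}\log r)^2}{\nu+r},
\end{equation}
where $q$ is a polynomial of degree less than $D/2$ constructed in the proof. OJS is the case $q=0$. The polynomial depends on $\mu$ and $D$, but not on $d$ or $v$.

\subsection{Optimal $\phi$ and $n(x;\beta)$}

We now allow every auxiliary model with $n(\cdot;\beta^*)=\mathrm N(0,I_d)$ and at most $k$ parameters. The model may depend on $\mu$, but not on the unknown direction $v$. Define
\[
V^*=\inf_{n(\cdot;\beta):\,d_\beta\le k}\ \sup_{|v|=1}V(\cG).
\]

\begin{theorem}[Optimality of polynomial auxiliary models]\label{thm:all}\leavevmode
\begin{enumerate}
\item[(a)] Fix $\mu>0$ and a non-integer $\gamma>0$. If $k=\lfloor d^\gamma\rfloor$ and $d\to\infty$, then $V^*\to V_{\lfloor\gamma\rfloor}$.
\item[(b)] Suppose that $\mu\to\infty$, $d/\mu^2\to\infty$ and
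\[
\frac{\log k}{\mu^2\log(d/\mu^2)}\to\tau\in[0,\infty).
\]
Then $\mu^{-2}\log V^*\to\cE(\tau)$. Moreover, $V^*/V_0\to1$ if $\tau<1/16$, and $V^*\to1$ if $\tau>\tau_*$.
\end{enumerate}
The upper bounds are attained by \eqref{eq:poly}. For every sequence of auxiliary models, the lower bounds hold for all $v$ outside a set whose uniform probability tends to zero.
\end{theorem}

Thus the number of auxiliary parameters needed to remove the exponential variance is $(d/\mu^2)^{(\tau_*+o(1))\mu^2}$. The lower bounds assume nothing about the scores beyond square integrability, and they allow $\phi$ to depend on $\theta^*$.

\subsection{Special cases of objective functions}

Finally, we compare the optimum with the two objective functions singled out by \citet{UMK}.

\begin{corollary}[OJS and KL objectives]\label{cor}
Let $\mu\to\infty$.
\begin{enumerate}
\item[(a)] With OJS, $\Asvar[v^\top\hat\theta]\ge(1/2-o(1))V_0$, uniformly over all $d$ and all auxiliary models.
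\item[(b)] With KL and the polynomial model of degree $D$,
\[
\Asvar[v^\top\hat\theta]=1+\frac1\nu\sum_{j>D}\frac{j^2\mu^{2j-2}}{j!}.
\]
If $D/\mu^2\to\tau$, this is exponentially large in $\mu^2$ for $\tau<e$ and tends to $1$ for $\tau>e$.
\end{enumerate}
\end{corollary}

For instance, take $D=\lfloor\mu^2\rfloor$. The variance is $e^{(1+o(1))\mu^2}$ with KL and $e^{(1/8+o(1))\mu^2}$ with OJS. With \eqref{eq:newf} it is $1+o(1)$.

\section{Summary}

The plug-in method can remove an exponentially large variance, but this requires a large auxiliary model and an objective function other than OJS. For the Gaussian location model we have determined the exact trade-off. For general models we have proved only the lower bound of Theorem~\ref{thm:general}. The regime in which $\mu^2$ is proportional to $d$ is not covered by Theorem~\ref{thm:all}.

All results concern asymptotic variances, so the sample size tends to infinity before $\mu$ and $d$ do. We have not bounded the sample size at which the asymptotic variance becomes accurate, and the optimal objective functions are tuned to the distance $\mu$.

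{\small
\begin{thebibliography}{99}
\bibitem[Ball(1997)]{Ball} Ball, K. (1997). An elementary introduction to modern convex geometry. In {\it Flavors of Geometry}, 1--58. Cambridge University Press.
\bibitem[Chehab et~al.(2023a)]{CGH} Chehab, O., Gramfort, A. and Hyv\"arinen, A. (2023a). Optimizing the noise in self-supervised learning: from importance sampling to noise-contrastive estimation. arXiv:2301.09696.
\bibitem[Chehab et~al.(2023b)]{CHR} Chehab, O., Hyv\"arinen, A. and Risteski, A. (2023b). Provable benefits of annealing for estimating normalizing constants: importance sampling, noise-contrastive estimation, and beyond. {\it NeurIPS}.
\bibitem[Gallant and Nychka(1987)]{GN} Gallant, A. R. and Nychka, D. W. (1987). Semi-nonparametric maximum likelihood estimation. {\it Econometrica} 55, 363--390.
\bibitem[Ghorbani et~al.(2021)]{GMMM} Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. {\it Ann. Statist.} 49, 1029--1054.
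\bibitem[Gutmann and Hyv\"arinen(2012)]{GH} Gutmann, M. U. and Hyv\"arinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. {\it J. Mach. Learn. Res.} 13, 307--361.
\bibitem[Henmi et~al.(2007)]{HYE} Henmi, M., Yoshida, R. and Eguchi, S. (2007). Importance sampling via the estimated sampler. {\it Biometrika} 94, 985--991.
\bibitem[Kong et~al.(2003)]{Kong} Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. {\it J. R. Stat. Soc. B} 65, 585--618.
\bibitem[Lee et~al.(2023)]{Lee} Lee, H., Pabbaraju, C., Sevekari, A. and Risteski, A. (2023). Pitfalls of Gaussians as a noise distribution in NCE. {\it ICLR}.
\bibitem[Liu et~al.(2022)]{Liu} Liu, B., Rosenfeld, E., Ravikumar, P. and Risteski, A. (2022). Analyzing and improving the optimization landscape of noise-contrastive estimation. {\it ICLR}.
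\bibitem[Mhaskar and Saff(1985)]{MS} Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? {\it Constr. Approx.} 1, 71--91.
\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. (2014). {\it Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Pihlaja et~al.(2010)]{PGH} Pihlaja, M., Gutmann, M. and Hyv\"arinen, A. (2010). A family of computationally efficient and simple estimators for unnormalized statistical models. {\it UAI}.
\bibitem[Portier and Segers(2019)]{PS} Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. {\it J. Appl. Probab.} 56, 1168--1186.
\bibitem[Rhodes et~al.(2020)]{Rhodes} Rhodes, B., Xu, K. and Gutmann, M. U. (2020). Telescoping density-ratio estimation. {\it NeurIPS}.
\bibitem[Saff and Totik(1997)]{ST} Saff, E. B. and Totik, V. (1997). {\it Logarithmic Potentials with External Fields}. Springer.
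\bibitem[Tan(2004)]{Tan} Tan, Z. (2004). On a likelihood approach for Monte Carlo integration. {\it J. Amer. Statist. Assoc.} 99, 1027--1036.
\bibitem[Totik(1994)]{Totik} Totik, V. (1994). {\it Weighted Approximation with Varying Weight}. Springer.
\bibitem[Uehara et~al.(2020)]{UKTM} Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. {\it AISTATS}.
\bibitem[Uehara et~al.(2018)]{UMK} Uehara, M., Matsuda, T. and Komaki, F. (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\bibitem[Yuan et~al.(2021)]{YLW} Yuan, M., Li, P. and Wu, C. (2021). Semiparametric empirical likelihood inference with estimating equations under density ratio models. arXiv:2102.13232.
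\end{thebibliography}}

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:opt}}

Completing the square gives
\begin{equation}\label{eq:square}
K(u,g)=\E_n\Bigl[\frac{r(\nu+r)}\nu\Bigl(u-\frac g{\nu+r}\Bigr)^2\Bigr]+\|g\|^2 .
\end{equation}
Let $u$ satisfy \eqref{eq:constraint}, let $g\in\cG$, and let $\ell=b^\top T$ with $(0,a^\top)b=1$. By the Cauchy--Schwarz inequality,
\[
1=\E_p[u\ell]=\E_n\Bigl[r\ell\Bigl(u-\frac g{\nu+r}\Bigr)\Bigr]+\langle g,\Pi_\cG(r\ell)\rangle\le\{K(u,g)J_\cG(\ell)\}^{1/2}.
\]
This proves the lower bound.

For the stated $\phi$, the matrix $J=\E_p[\phi T^\top]$ is the matrix of the positive definite form $b\mapsto J_\cG(b^\top T)$. Put $b=J^{-1}(0,a^\top)^\top$, $\ell=b^\top T$ and $g=\Pi_\cG(r\ell)$. Then $u=(\nu\ell+g)/(\nu+r)$, and \eqref{eq:square} gives
\[
K(u,g)=J_\cG(\ell)=(0,a^\top)J^{-1}(0,a^\top)^\top .
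\]
This is the reciprocal of the minimum in the theorem. The proof also shows that $V(\cG)$ is the minimum of $K(u,g)$ over $g\in\cG$ and all $u$ satisfying \eqref{eq:constraint}. \qed

\begin{remark}\label{rem:semi}
Following \citet{Kong}, let the $y_j$ have an unknown density $n'$ with $\E_{n'}[g]=\E_n[g]$ for all $g\in\cG$. Let the $x_i$ have density proportional to $p(x;\alpha)n'(x)/n(x)$. Take the minimizing $\ell=b^\top T$ and put $\kappa=\{\Pi_\cG(r\ell)-r\ell\}/(\nu+r)$. Then $\E_n[\kappa g]=0$ for $g\in\cG$, and
\[
\E_p[(\ell+\kappa)^2]+\nu\E_n[\kappa^2]=J_\cG(\ell).
\]
Since $\cG$ has finite dimension, $\kappa$ is a limit in $L^2(p+n)$ of bounded functions $\kappa'$ with the same orthogonality. Along the path $(\alpha^*+\epsilon b,(1+\epsilon\kappa')n)$, the parameter $a^\top\theta$ has derivative $1$. The Fisher information divided by $m_1$ is at most $\E_p[(\ell+\kappa')^2]+\nu\E_n[\kappa'^2]$. If the normalized target model is differentiable in quadratic mean, the convolution theorem \citep[Chapter 8]{vdV} shows that every regular estimator in this model has asymptotic variance at least $V(\cG)$.
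\end{remark}

\subsection{Proof of Theorem \ref{thm:general}}

Let $\lambda$ be the supremum of $\E_n[wg^2]$ over $g\in\cG$ with $\E_n[g^2]=1$. For such $g$,
\[
\langle g,r\ell\rangle^2=\E_n[wg\ell]^2\le\frac\lambda\nu J_0(\ell),\qquad
\|g\|^2=\frac{\E_n[(1-w)g^2]}\nu\ge\frac{1-\lambda}\nu .
\]
Hence $J_\cG\le J_0/(1-\lambda)$, and Theorem~\ref{thm:opt} gives $V(\cG)\ge(1-\lambda)V_0$.

For both choices of $n$, the hypercontractive inequality states that $\E_n[|g|^s]^{2/s}\le(s-1)^D\E_n[g^2]$ for $g\in\cP_D$ and $s\ge2$ \citep[Chapters 9 and 11]{OD}. H\"older's inequality and $0\le w\le1$ give
\[
\log\lambda\le-L(1-2/s)+D\log(s-1)\le-L+2L/s+D(s-2).
\]
At $s=\sqrt{2L/D}>2$, the right side is $-(\sqrt L-\sqrt{2D})^2$. \qed

\subsection{Lemmas on weighted polynomials}

In this subsection $d=1$, $\mu$ is large, and $\tau$ ranges over a compact subset of $(0,\infty)$. The positive constants $c$ and $C$ may change from line to line and do not depend on $\mu$ or $\tau$. Put
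\[
Q(t)=\frac{t^2}4+\frac{(t-1/2)_+}2,\qquad \cQ(x)=\mu^2Q(x/\mu),\qquad \cU(\zeta)=\mu^2U(\zeta/\mu).
\]
Since $r=\exp(\mu x-\mu^2/2)$ and $nw\asymp\min(n,p)$, we have
\begin{equation}\label{eq:weights}
\frac n{\nu+r}=\frac{\max(1,r)}{\sqrt{2\pi}(\nu+r)}e^{-2\cQ}\asymp e^{-2\cQ},\qquad
e^{\cU}nw\asymp e^{-\mu^2\Psi(x/\mu)/2}.
\end{equation}
The first lemma verifies that $\sigma$ is the equilibrium measure of mass $\tau$ in the field $Q$. The other three are quantitative versions of standard arguments \citep{Totik,ST}.

\begin{lemma}\label{lem:pot}
\begin{enumerate}
\item[(a)] The measure $\sigma$ has mass $\tau$. Its density is at least $\sqrt{(t_+-t)(t-t_-)}/(2\pi)$ and has $L^2$ norm at most $C$.
\item[(b)] We have $U=Q$ on $[t_-,t_+]$. On $\R$, $|U'|\le C$ and $Q(t)-U(t)\ge c\,\mathrm{dist}(t,[t_-,t_+])^{3/2}$.
\item[(c)] For real $t$ and $y$, $c\,\sigma([t-|y|,t+|y|])\le U(t+iy)-U(t)\le C|y|^{1/2}$.
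\item[(d)] If $\tau<1/16$, then $F(\tau)>1/8$. If $\tau\ge1/16$, then $\cE(\tau)=F(\tau)=\min_{[1/2,1]}\Psi$. The function $\cE$ has the properties stated after Definition~\ref{def:E}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The second term of \eqref{eq:sigma} is nonnegative, which gives the lower bound. By the series $\sum_{j\ge1}j^{-1}\cos j\eta=-\log|2\sin(\eta/2)|$, the density equals
\[
\frac1\pi\sum_{j\ge1}c_j\sin j\eta,\qquad c_j=\frac\rho2\mathbf 1\{j=1\}+\frac{\sin j\vartheta}{\pi j}.
\]
The coefficients are square summable, and the mass is $\rho c_1/2=\tau$.

(b) Since the density is in $L^2$, $U$ is locally absolutely continuous on $\R$. Its derivative is the principal value of $\int(t-t')^{-1}\dd\sigma(t')$, which can be computed term by term. We use the classical integral
\[
\frac1\pi\int_0^\pi\frac{\sin j\eta'\,\sin\eta'}{y-\cos\eta'}\dd\eta'=
\begin{cases}\cos j\eta,&y=\cos\eta\quad\text{(principal value)},\\ \xi^{-j},&y=(\xi+\xi^{-1})/2,\ |\xi|>1.\end{cases}
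\]
Almost everywhere on the support, it gives
\[
U'(t)=\sum_jc_j\cos j\eta=\frac\rho2\cos\eta+\frac12\Bigl(\mathbf 1\{\eta<\vartheta\}-\frac\vartheta\pi\Bigr)=Q'(t),
\]
because $\eta<\vartheta$ is equivalent to $t>1/2$. The support contains $0$ and $U(0)=Q(0)=0$, so $U=Q$ there.

Outside the support, write $t=-\vartheta/\pi+\rho(\xi+\xi^{-1})/2$ with $|\xi|>1$. Then
\begin{equation}\label{eq:Uprime}
U'(t)=\frac\rho{2\xi}+\frac1\pi\arctan\frac{\sin\vartheta}{\xi-\cos\vartheta}.
\end{equation}
The last term is at most $(\pi-\vartheta)/(2\pi)$ for $\xi>1$ and at least $-\vartheta/(2\pi)$ for $\xi<-1$. It vanishes if $\vartheta=0$. Hence $Q-U$ increases away from the support at a rate of at least
\[
\frac\rho4|\xi-\xi^{-1}|=\frac12\sqrt{(t-t_+)(t-t_-)} .
\]
Integration proves (b).

(c) The difference equals $\frac12\int\log\{1+y^2/(t-t')^2\}\dd\sigma(t')$. Restrict the integral to $|t-t'|\le|y|$ for the lower bound. Use (a) and the Cauchy--Schwarz inequality for the upper bound.

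(d) For $t<1/2$, we have $\Psi(t)\ge(t-1)^2-t^2/2>1/8$. For $t\ge1/2$,
\[
\Psi(t)=(t-1)^2/2+2\{Q(t)-U(t)\},
\]
which is nonnegative and increases for $t\ge1$. If $\tau<1/16$, then $\Psi(1/2)>1/8$ and $\Psi'(t)=2t-\rho/\xi>0$ for $t>1/2$. Thus $F>1/8$. If $\tau\ge1/16$, then $\Psi(1/2)=1/8$, so the minimum is attained in $[1/2,1]$. It is zero exactly when $t_+\ge1$. It is at most $(1-t_+)^2/2<1/8$ when $1/2<t_+<1$. The formulas for $U'$ show that $U(t)$ is jointly continuous in $(\tau,t)$, so $\cE$ is continuous.
\end{proof}

We have $\Psi\ge F$ everywhere and $\Psi(t)\ge F+t^2/2$ for $|t|\ge C$. With \eqref{eq:weights} and Lemma~\ref{lem:pot}(b), this gives, for $0\le\delta\le1/8$,
\begin{equation}\label{eq:ints}
\int(1+x^2)e^{\cU+\delta x^2}nw\dd x\le\mu^Ce^{-\mu^2F(\tau)/2+C\delta\mu^2},\qquad
\int(1+x^2)e^{2(\cU-\cQ)}\dd x\le\mu^C .
\end{equation}

\begin{lemma}\label{lem:growth}
Every real polynomial $g$ of degree at most $\tau\mu^2$ satisfies
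\[
g(x)^2\le\mu^Ce^{2\cU(x)}\int_{\mu t_--1}^{\mu t_++1}\frac{g^2n}{\nu+r}\qquad(x\in\R).
\]
\end{lemma}

\begin{proof}
Let $B$ be the maximum of $|g|e^{-\cQ}$ on $[\mu t_-,\mu t_+]$, attained at $x'$. The function $\log|g|-\cU$ is subharmonic off this interval, bounded above near infinity, and at most $\log B$ on the interval. The maximum principle gives $|g|\le Be^{\cU}$ on $\mathbb C$.

On the disc $|\zeta-x'|\le\mu^{-3}$, Lemma~\ref{lem:pot}(b) and (c) give $\cU(\zeta)\le\cQ(x')+C$, so $|g(\zeta)|\le C|g(x')|$. By Cauchy's estimate, $|g|\ge|g(x')|/2$ on an interval of length $c\mu^{-3}$ around $x'$. By \eqref{eq:weights}, the integral is therefore at least $c\mu^{-3}B^2$.
\end{proof}

\begin{lemma}\label{lem:discrete}
Suppose that $M=\tau\mu^2/2$ is an integer. There is a real polynomial $P$ of degree $M$, with real zeros, such that $|P|^2\le\mu^Ce^{\cU}$ on $\mathbb C$. Moreover, $|P|^2\ge\mu^{-C}e^{\cU}$ at every point whose distance from the zeros is at least $\mu^{-3}$.
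\end{lemma}

\begin{proof}
Cut $[t_-,t_+]$ into $M$ intervals of mass one for $\mu^2\sigma/2$, and choose a point $t_j$ in each. For $\zeta\in\mathbb C$, put $\lambda(t)=\log\max\{|\zeta/\mu-t|,\mu^{-4}\}$. This function has at most two monotone pieces, so its variation on $[t_-,t_+]$ is at most $2\log(1+2\rho\mu^4)$. Hence
\[
\Bigl|\sum_j\lambda(t_j)-\frac{\mu^2}2\int\lambda\dd\sigma\Bigr|\le C\log\mu .
\]
By Lemma~\ref{lem:pot}(a) and the Cauchy--Schwarz inequality,
\[
0\le\int\{\lambda(t)-\log|\zeta/\mu-t|\}\dd\sigma(t)\le C\mu^{-2}.
\]
Finally, $\log|\zeta/\mu-t_j|\le\lambda(t_j)$, with equality if $|\zeta-\mu t_j|\ge\mu^{-3}$. Thus we can take
\[
P(\zeta)=\exp\Bigl(-\frac{\mu^2}2\int\log|t|\dd\sigma(t)\Bigr)\prod_j(\zeta/\mu-t_j).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $M=\tau\mu^2/2$ is an integer and that $\mu(t_+-1)\to z\in\R$ as $\mu\to\infty$. Let $\chi$ be a real continuous function with compact support in $(-\infty,z)$. There are real polynomials $q$ of degree less than $M$ such that
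\[
q(\mu+s)e^{-\cQ(\mu+s)/2}\to\chi(s)\quad\text{in }L^4((1+s^2)\dd s).
\]
\end{lemma}

\begin{proof}
Here the constants may depend on $\chi$ and $z$. Choose $s_0$ and $\delta>0$ such that the support of $\chi$ lies in $[s_0,z-3\delta]$. Put $\epsilon=1/\log\mu$, and let $\chi_\epsilon$ be the convolution of $\chi$ with the density of $\mathrm N(0,\epsilon^2)$. It is entire, tends to $\chi$ uniformly on $\R$, and satisfies
\begin{equation}\label{eq:chi}
|\chi_\epsilon(s+iy)|\le C\exp\{-\mathrm{dist}(s,\mathrm{supp}\,\chi)^2/(2\epsilon^2)\}\qquad(|y|\le\epsilon).
\end{equation}
Define the entire function
\[
A(\zeta)=\exp(\zeta^2/8+\mu\zeta/4-\mu^2/8)\,\chi_\epsilon(\zeta-\mu).
\]
For $\mathrm{Re}\,\zeta\ge\mu/2$, the exponential factor has modulus at most $e^{\cQ(\mathrm{Re}\,\zeta)/2}$, with equality for real $\zeta$.

Take $P$ from Lemma~\ref{lem:discrete}. Since $M\mu^{-3}\to0$, we can choose $s_1\in[s_0-2\delta,s_0-\delta]$ and $s_2\in[z-2\delta,z-\delta]$ such that $\mu+s_1$ and $\mu+s_2$ are at distance at least $3\mu^{-3}$ from the zeros of $P$. Let $\Gamma$ be the boundary of the rectangle $[\mu+s_1,\mu+s_2]\times[-\epsilon,\epsilon]$. For large $\mu$, we have $\mu/2\le\mathrm{Re}\,\zeta\le\mu t_+-\delta/2$ on $\Gamma$. Therefore
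\[
|A(\zeta)/P(\zeta)|\le\mu^C|\chi_\epsilon(\zeta-\mu)|\,e^{-\{\cU(\zeta)-\cU(\mathrm{Re}\,\zeta)\}/2}\qquad(\zeta\in\Gamma).
\]
On the vertical sides, \eqref{eq:chi} bounds this by $e^{-c\log^2\mu}$. On the horizontal sides, Lemma~\ref{lem:pot}(a) and (c) give
\[
\cU(\zeta)-\cU(\mathrm{Re}\,\zeta)\ge c\mu^2\cdot(\epsilon/\mu)\cdot\mu^{-1/2}=c\,\mu^{1/2}/\log\mu .
\]
Hence $|A/P|\le e^{-c\log^2\mu}$ on all of $\Gamma$.

Define $q$ by Hermite's interpolation formula,
\[
q(x)=\frac1{2\pi i}\oint_\Gamma\frac{A(\zeta)}{P(\zeta)}\,\frac{P(\zeta)-P(x)}{\zeta-x}\dd\zeta .
\]
This polynomial has degree less than $M$, and it is real by symmetry. For real $x\notin\Gamma$, Cauchy's formula gives
\[
q(x)-A(x)\mathbf 1\{x\text{ is inside }\Gamma\}=-\frac{P(x)}{2\pi i}\oint_\Gamma\frac{A(\zeta)}{P(\zeta)(\zeta-x)}\dd\zeta .
\]
If $x$ is at distance at least $\mu^{-3}$ from $\Gamma$, it follows that
\begin{equation}\label{eq:approx}
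\bigl|q(x)e^{-\cQ(x)/2}-(\chi_\epsilon\mathbf 1_{[s_1,s_2]})(x-\mu)\bigr|\le e^{-c\log^2\mu}\,e^{\{\cU(x)-\cQ(x)\}/2}.
\end{equation}
Otherwise, move the nearby vertical side away from $x$ by $\mu^{-3}$. No zero of $P$ is crossed, so $q$ is unchanged, and the bound on $A/P$ still holds. At such $x$ we have $\cU=\cQ$ and $|\chi_\epsilon(x-\mu)|\le e^{-c\log^2\mu}$. Thus \eqref{eq:approx} holds for all real $x$. The second bound in \eqref{eq:ints} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

\emph{Reduction to one dimension.} Given $v^\top x$, the remaining coordinates are standard normal under both $p$ and $n$. Replace $u$ and $g$ by their conditional expectations given $v^\top x$. This preserves \eqref{eq:constraint} with $a=v$ and the condition $g\in\cP_D$. By Jensen's inequality, it does not increase $K(u,g)$. Conversely, a feasible pair in one dimension gives a feasible pair of functions of $v^\top x$. Thus $V_D$ can be computed with $d=1$, where the admissible functions in Theorem~\ref{thm:opt} are $\ell=x-x_0$.

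\emph{The variance without the plug-in.} Put $y=\log(r/\nu)$, so that $x=\mu/2+(y+\log\nu)/\mu$. Then
\begin{equation}\label{eq:sech}
\nu nw\dd x=\frac{\sqrt\nu\,e^{-\mu^2/8}}\mu\;n\Bigl(\frac{y+\log\nu}\mu\Bigr)\frac{\mathrm dy}{2\cosh(y/2)} .
\end{equation}
The integrals of $1$, $y$ and $y^2$ against $\mathrm dy/\{2\cosh(y/2)\}$ are $\pi$, $0$ and $\pi^3$. By dominated convergence, $J_0$ is minimized by $\ell_0=(y-y_0)/\mu$ with $y_0\to0$, and \eqref{eq:V0} follows. We also obtain $J_0(1)\asymp\mu^{-1}e^{-\mu^2/8}$, so $L\sim\mu^2/8$, and $\int(1+x^2)nw\le\mu^Ce^{-\mu^2/8}$.

\emph{Lower bounds in (a) and (b).} Fix $\tau'>\tau$. Apply Lemma~\ref{lem:growth} and \eqref{eq:ints} at $\tau'$. For $g\in\cP_D$ with $\|g\|=1$, they give
\[
|\langle g,r\ell_0\rangle|\le\int|g\ell_0|nw\le\mu^Ce^{-\mu^2F(\tau')/2}.
\]
By Theorem~\ref{thm:opt},
\begin{equation}\label{eq:lower}
V_D^{-1}\le V_0^{-1}+\mu^Ce^{-\mu^2F(\tau')}.
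\end{equation}
Letting $\tau'\downarrow\tau$ proves $\liminf\mu^{-2}\log V_D\ge\cE(\tau)$. If $\tau<1/16$, choose $\tau'<1/16$. Then $F(\tau')>1/8$, so $V_D\ge(1-o(1))V_0$.

\emph{Lower bound in (c).} Apply the lemmas at $\tau=D/\mu^2$, for which $\mu(t_+-1)\to z$. Put $s=x-\mu$, $\bar s=-\Phi'(z)/\Phi(z)$ and $\ell=s-\bar s$. Fix $\delta>0$. By Lemmas~\ref{lem:pot}(b) and \ref{lem:growth}, every $g\in\cP_D$ with $\|g\|=1$ satisfies
\[
\frac{g^2n}{\nu+r}\le\mu^C\exp\{-c\mu^{1/2}(x-\mu t_+)^{3/2}\}\qquad(x>\mu t_+).
\]
Hence $\|g\mathbf 1\{s>z+\delta\}\|\to0$ uniformly in $g$. Since $\|r\ell\|^2\le\E_p[\ell^2]$ is bounded and $J_0(\ell)\to0$,
\[
V_D^{-1}\le\|r\ell\,\mathbf 1\{s\le z+\delta\}\|^2+o(1)\le\int_{-\infty}^{z+\delta}(s-\bar s)^2n(s)\dd s+o(1).
\]
The last integral tends to $I(z)$ as $\delta\downarrow0$.

\emph{The variance for the objective function \eqref{eq:newf}.} Let $q$ be a real polynomial of degree at most $M=\lfloor(D-1)/2\rfloor$. The right side of \eqref{eq:newf} is positive, so $f$ is strictly convex. Near the true parameters, the terms of \eqref{eq:ee}, the auxiliary scores and their first two derivatives grow at most exponentially in $|x|$. Thus \eqref{eq:var} applies.

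In dimension $d$, the covariance matrix of $\hat\theta$ is invariant under orthogonal maps fixing $v$. It therefore suffices to consider $a=v$ and unit vectors $a\perp v$. In both cases $u=\psi\ell/\E_p[\psi\ell^2]$. In the first case $\ell=v^\top x-x_0$ with $x_0=\E_p[\psi v^\top x]/\E_p[\psi]$, and in the second case $\ell=a^\top x$. Take $g=q(v^\top x)^2\ell/\E_p[\psi\ell^2]\in\cP_D$ in \eqref{eq:square}, and integrate out the coordinates orthogonal to $v$. We obtain the one-dimensional bound
\begin{equation}\label{eq:upper}
\overline V_D\le\max_{\ell\in\{x-x_0,\,1\}}\frac{J_0(\ell)+\|q^2\ell\|^2}{\{J_0(\ell)+\langle q^2\ell,r\ell\rangle\}^2},
\qquad x_0=\frac{\int x(\nu+q^2)nw}{\int(\nu+q^2)nw}.
\end{equation}
The choice $q=0$, which is allowed for every $D$, gives $\overline V_D\le\max\{V_0,1/J_0(1)\}=V_0$ for large $\mu$. This proves the upper bounds for $\tau\le1/16$.

\emph{Upper bound in (a) for $\tau>1/16$.} Apply the lemmas at $2M/\mu^2$, which tends to $\tau$, and write $\cE=\cE(2M/\mu^2)$. Take $q=e^{-\mu^2\cE/4}P$ with $P$ from Lemma~\ref{lem:discrete}. Let $t^\circ\in[1/2,1]$ minimize $\Psi$.

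The points of $[\mu t^\circ,\mu t^\circ+1]$ at distance at least $\mu^{-3}$ from the zeros of $P$ form a set of measure at least $1/2$. On this set, $\Psi(x/\mu)\le\cE+C/\mu$, so \eqref{eq:weights} gives $q^2nw\ge e^{-\mu^2\cE-C\mu}$. The integral of $\ell^2$ over the set is at least $1/96$, whatever the value of $x_0$. Hence, for both choices of $\ell$,
\[
\langle q^2\ell,r\ell\rangle=\int q^2\ell^2nw\ge e^{-\mu^2\cE-C\mu}.
\]
By \eqref{eq:ints} and $\cE\le1/8$, we have $\int(1+x^2)(\nu+q^2)nw\le\mu^Ce^{-\mu^2\cE}$. It follows that $|x_0|\le e^{C\mu}$. The second bound in \eqref{eq:ints} now gives
\[
J_0(\ell)+\|q^2\ell\|^2\le e^{-\mu^2\cE+C\mu}.
\]
Thus \eqref{eq:upper} yields $\overline V_D\le e^{\mu^2\cE+C\mu}$. Continuity of the variance exponent completes (a).

\emph{Upper bound in (c).} At $\tau=2M/\mu^2$ we again have $\mu(t_+-1)\to z$. Take $q$ from Lemma~\ref{lem:local} with $\chi\not\equiv0$, and put $Y=(2\pi)^{-1/4}\chi^2$. The factor $\max(1,r)/(\nu+r)$ in \eqref{eq:weights} is bounded and tends to $1$ for fixed $s=x-\mu$. Therefore, as functions of $s$,
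\[
q^2\sqrt{\frac n{\nu+r}}\to Y(s),\qquad r\sqrt{\frac n{\nu+r}}=\sqrt{pw}\to\sqrt{n(s)}
\]
in $L^2((1+s^2)\dd s)$. It follows that $x_0-\mu\to s_Y=\int sY\sqrt n/\int Y\sqrt n$ and $J_0(\ell)\to0$. The right side of \eqref{eq:upper} tends to
\[
\max_{\ell\in\{s-s_Y,\,1\}}\frac{\int Y^2\ell^2\dd s}{(\int Y\sqrt n\,\ell^2\dd s)^2}.
\]
We can choose $\chi$ so that $Y$ is arbitrarily close to $\sqrt{n(s)}\,\mathbf 1\{s<z\}$ in $L^2((1+s^2)\dd s)$. The two ratios then approach $1/I(z)$ and $1/\Phi(z)$. Since $\Phi(z)-I(z)=\Phi'(z)(z-\bar s)\ge0$, we obtain $\limsup\overline V_D\le1/I(z)$.

Finally, let $\tau>\tau_*$. Monotonicity in $D$ gives $\limsup\overline V_D\le1/I(z)$ for every $z$. Letting $z\to\infty$ completes (b). \qed

\subsection{Proof of Theorem \ref{thm:all}}

\emph{Upper bounds.} Take $D=\lfloor\gamma\rfloor$ in (a). In (b), take $D=\lfloor\tau'\mu^2\rfloor$ with $0<\tau'<\tau$, or $D=0$ if $\tau=0$. Since $\binom{d+D}D\le\{e(d+D)/D\}^D$ for $D\ge1$, the model \eqref{eq:poly} eventually has at most $k$ parameters. Thus $V^*\le V_D$. In (b), apply Theorem~\ref{thm:poly} and let $\tau'\uparrow\tau$.

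\emph{Setting for the lower bounds.} In (a), take $D=\lfloor\gamma\rfloor$ and let $\ell$ minimize $J_{\cP_D}$ in one dimension. In (b), take $D=\lfloor\tau'\mu^2\rfloor$ with $\tau'>\tau$, and let $\ell=\ell_0$. We regard $\ell$, $r$ and $w$ as functions of $t=v^\top x$, where $v$ is uniform on the unit sphere.

The space of spherical harmonics of degree $j$ has dimension $N_j\ge\binom{d+j-2}j$. Hence $N_j\ge\Lambda$ for all $j>D$, where
\[
\Lambda=\binom{d+D-1}{D+1}\ge\Bigl(\frac{d-1}{D+1}\Bigr)^{D+1}.
\]
In both cases there is a fixed $\epsilon>0$ such that, eventually,
\begin{equation}\label{eq:Lambda}
\dim\cG\le k+1\le\Lambda^{1-\epsilon},\qquad\text{and}\qquad 1+\mu^2=o(\log\Lambda).
\end{equation}

Put $\delta=(\mu^2/d)^{1/4}$ and $\cA=\{x:||x|^2/d-1|\le\delta\}$. Under $p$, we have $|x|^2=|\xi|^2+2\mu v^\top\xi+\mu^2$ with $\xi$ standard normal. The normal and chi-square tail bounds show that $\cA^c$ has probability at most $Ce^{-c\delta^2d}$. Hence
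\begin{equation}\label{eq:shell}
\|r\ell\mathbf 1_{\cA^c}\|^2\le\E_p[\ell^2\mathbf 1_{\cA^c}]\le C(1+\mu^2)e^{-c\mu\sqrt d}.
\end{equation}

Under $n$, the density of $t$ given $|x|=s$ is
\[
n_s(t)=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)\,s}\Bigl(1-\frac{t^2}{s^2}\Bigr)_+^{(d-3)/2}.
\]
Let $\hat g_s$ be the projection of $r\ell$ onto the polynomials in $t$ of degree at most $D$, in $L^2(n_s/(\nu+r))$. Its squared norm is
\[
B_s=\sup_{\deg g\le D}\frac{(\int g\ell wn_s)^2}{\int g^2n_s/(\nu+r)} .
\]
Let $B$ be the supremum of $B_s$ over the radii occurring in $\cA$. Define
\[
\hat g(x)=\mathbf 1_\cA(x)\,\hat g_{|x|}(v^\top x),\qquad\kappa=\frac{r\ell\mathbf 1_\cA-\hat g}{\nu+r}.
\]
Then $\|\hat g\|^2\le B$ and $\nu\E_n[\kappa^2]\le\|r\ell\|^2\le\E_p[\ell^2]$. For every $g\in\cG$,
\begin{equation}\label{eq:split}
\langle g,r\ell\rangle=\langle g,\hat g\rangle+\langle g,r\ell\mathbf 1_{\cA^c}\rangle+\E_n[g\kappa].
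\end{equation}

\emph{The last term of \eqref{eq:split}.} Let $Y_{jl}$, $1\le l\le N_j$, be orthonormal spherical harmonics of degree $j$ for the uniform probability measure. On each sphere, $\kappa$ depends only on $v^\top x$ and is orthogonal to the polynomials in $v^\top x$ of degree at most $D$. By the addition theorem,
\[
\kappa(x)=\sum_{j>D}\kappa_j(|x|)N_j^{-1/2}\sum_lY_{jl}(v)Y_{jl}(x/|x|),\qquad\sum_j\E_n[\kappa_j^2]=\E_n[\kappa^2],
\]
where the $\kappa_j$ do not depend on $v$.

Let $\{g_i\}$ be an orthonormal basis of $\{g\mathbf 1_\cA:g\in\cG\}$ in $L^2(n)$. This space does not depend on $v$ either. The functions $\kappa_j(|x|)Y_{jl}(x/|x|)$ are orthogonal, so Bessel's inequality gives
\[
\E_v\bigl[\E_n[g_i\kappa]^2\bigr]=\sum_{j>D}\frac1{N_j}\sum_l\E_n[g_i\kappa_jY_{jl}]^2\le\frac{\E_p[\ell^2]}{\nu\Lambda}.
\]

We must also compare $\|g\|$ with the norm of $L^2(n)$. Put $R=2\sqrt{\log\Lambda}$. The spherical cap bound states that $\Pr(v_1>y)\le e^{-dy^2/2}$ for $y\ge0$ \citep[Lemma 2.2]{Ball}. Since $|x|^2\le2d$ on $\cA$, it gives $\Pr_v(v^\top x>R)\le1/\Lambda$ for $x\in\cA$. By \eqref{eq:Lambda} and Markov's inequality, outside a set of $v$ of probability at most $3\Lambda^{-\epsilon/2}$,
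\[
\sum_i\E_n[g_i\kappa]^2\le\frac{\Lambda^{-\epsilon/2}\E_p[\ell^2]}\nu,\qquad
\sum_i\E_n[g_i^2\mathbf 1\{v^\top x>R\}]\le\frac12 .
\]
For these $v$ and all $g\in\cG$, the Cauchy--Schwarz inequality yields
\[
\E_n[g\kappa]^2\le\frac{\Lambda^{-\epsilon/2}\E_p[\ell^2]}\nu\,\E_n[g^2\mathbf 1_\cA],\qquad
\|g\|^2\ge\frac{\E_n[g^2\mathbf 1_\cA]}{2(\nu+e^{\mu R})} .
\]
By \eqref{eq:Lambda}, both $e^{\mu R}$ and $\E_p[\ell^2]$ are $\Lambda^{o(1)}$. Thus $|\E_n[g\kappa]|\le\Lambda^{-\epsilon/5}\|g\|$ eventually. Combining this with \eqref{eq:shell}, \eqref{eq:split} and Theorem~\ref{thm:opt}, we obtain
\begin{equation}\label{eq:compare}
V(\cG)^{-1}\le J_0(\ell)+(B^{1/2}+\omega)^2 ,
\end{equation}
where $\omega$ does not depend on the auxiliary model and $\mu^{-2}\log\omega\to-\infty$.

\emph{The value of $B$.} Uniformly over the radii in $\cA$, we have $n_s\to n$ pointwise and $n_s(t)\le Cn(t)e^{\delta't^2}$, where $\delta'\to0$.

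In (a), $D$ and $\mu$ are fixed. By dominated convergence, the Gram matrix and the linear functional that define $B_s$ converge to those for $n$. Hence $B\to\|\Pi_{\cP_D}(r\ell)\|^2$, computed in one dimension. Then \eqref{eq:compare} gives $V(\cG)^{-1}\le V_D^{-1}+o(1)$.

In (b), we also have $\log\{n_s(t)/n(t)\}=o(\mu^2)$ uniformly for $|t|\le C\mu$, because $\mu^2=o(d)$. Lemma~\ref{lem:growth}, applied at $\tau'$, therefore gives
\[
g(t)^2\le e^{2\cU(t)+o(\mu^2)}\int\frac{g^2n_s}{\nu+r}\qquad(\deg g\le D).
\]
The first bound in \eqref{eq:ints}, with $\delta'$ in place of $\delta$, shows that $B\le e^{-\mu^2F(\tau')+o(\mu^2)}$. Hence
\[
V(\cG)^{-1}\le V_0^{-1}+e^{-\mu^2F(\tau')+o(\mu^2)} .
\]
The lower bounds follow as they did from \eqref{eq:lower}, together with $V(\cG)\ge1$. \qed

\subsection{Proof of Corollary \ref{cor}}

(a) For OJS, $u=(1-w)\ell_0/J_0(\ell_0)$. The term $\E_p[u^2]$ in \eqref{eq:var} does not depend on the auxiliary model. Since $1-w=1/(1+e^y)$, equation \eqref{eq:sech} gives
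\[
\frac{\E_p[u^2]}{V_0}=\frac{\E_n[w(1-w)\ell_0^2]}{\E_n[w\ell_0^2]}\to\frac1{\pi^3}\int\frac{y^2}{1+e^y}\,\frac{\mathrm dy}{2\cosh(y/2)}=\frac12 .
\]
The last equality follows from the substitution $y\mapsto-y$.

(b) For KL, $u=t-\mu$ with $t=v^\top x$. In terms of the orthonormal Hermite polynomials $H_j$, we have $r=\sum_j\mu^jH_j(t)/\sqrt{j!}$. Hence
\[
ru=\frac{\partial r}{\partial\mu}=\sum_j\frac{j\mu^{j-1}}{\sqrt{j!}}H_j(t).
\]
The terms with $j>D$ are orthogonal to $\cP_D$, so \eqref{eq:var} gives the stated formula. By Stirling's formula, $\mu^{-2}$ times the logarithm of the sum in the corollary tends to $1$ if $\tau\le1$, and to $\tau\log(e/\tau)$ if $\tau>1$. \qed

\end{document}
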